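# Peeling Below the Square-Root Overhead in Distributed Matrix-Vector Multiplication with a Fixed Number of Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rateless coding balances the load of a distributed matrix-vector product. Workers multiply the vector by sums of the $m$ rows of the matrix, and a master recovers the product by peeling. With LT codes the master waits for $O(\sqrt m\log^2m)$ results beyond the first $m$, and $\sqrt m$ is the scale of the decoder's random fluctuations. We show that the same operations can do polynomially better, because each worker returns its results in a known order. For every fixed number $p$ of workers and all large $m$, there are lists of plain row sums for which peeling succeeds from any prefixes of total length $m+O(m^{5/11}\log^{p+1}m)$. This holds for all worker speeds, even when some workers return nothing. Decoding takes $O(m^{12/11})$ additions. The construction is probabilistic and asymptotic, and it assumes exact arithmetic.

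## 1 Introduction

Large matrix-vector products are often split among several workers, and the slowest worker then delays the whole job. Mallick, Chaudhari, Sheth, Palanikumar and Joshi [1] proposed a simple remedy. Each worker stores sums of rows of the matrix, drawn from a Luby Transform (LT) code [2], and returns their products with the vector one at a time. The master pools the results and decodes by peeling. Encoding and decoding need only additions and subtractions, and the partial work of slow workers is used.

**The Problem of Overhead.** For a matrix with $m$ rows, the master needs $m+t$ results, where Luby's analysis gives $t=O(\sqrt m\log^2m)$. The comparison with ideal load balancing in [1] neglects $t$ (Assumption 1 there). However, $p$ workers that take time $\tau$ per row need about $\tau t/p$ to produce the extra results, and no amount of storage removes this delay. We ask how far $t$ can be lowered with the same encoding operations and the same decoder.

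### 1.1 Previous Solution Approaches

**Fountain Codes.** Peeling continues as long as some received row has exactly one unknown. For LT codes, Maatouk and Shokrollahi [3] show that the number of such rows fluctuates on the scale $\sqrt m$, and degree distributions are designed with a margin to absorb this. Raptor codes [4] add a precode and reach overhead $\epsilon m$ in linear time. Very small overheads are obtained by supplementing peeling with Gaussian elimination, as in [5].

**Codes for Ordered Results.** Universally decodable matrices [6] are decodable from any prefixes of total length $m$. Ramamoorthy, Tang and Vontobel [7] applied them to matrix-vector multiplication, and Das and Ramamoorthy [8] gave sparser schemes with zero overhead. These schemes decode by solving linear systems.

**Zigzag Codes.** Sums of shifted packets can be decoded by peeling [9, 10]. Das, Ramamoorthy and Vaswani [11] used this idea for matrix computations, and Nozaki [12] combined it with fountain codes. With packets of length $\ell$, the usual construction loses at least one symbol per shifted packet and discards unfinished packets. These losses have order at least $m/\ell+\ell\ge2\sqrt m$.

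Two workers can avoid all overhead by processing the uncoded rows in opposite orders. For a general fixed number of workers, we know of no earlier code with overhead $o(\sqrt m)$ under peeling alone.

### 1.2 Ordered Coding Approach and its Benefits

We place almost all source symbols in zigzag blocks, each of which receives about $K$ packets. The blocks are designed to waste no row, whichever packets arrive. Which symbols they leave undecoded depends on the workers' progress, but these always lie in a fixed set of size $O(m/K)$. LT codes are used only to repair that set, so their overhead is about $\sqrt{m/K}$.

The main difficulty is that the repair proceeds in stages. A surplus of rows in a later stage cannot make up for a shortage in an earlier one. Every stage must therefore have nearly the same number of missing symbols, however the work is divided among the workers. We arrange this through the order in which the workers process packets.

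The resulting code has three benefits.

1. **Smaller Overhead.** The exponent falls from $1/2$ to $5/11$.
2. **Worst-Case Guarantee.** One code handles every division of work, including the failure of $p-1$ workers if storage permits.
3. **Unchanged Decoder.** There is no precode, feedback or elimination step.

**Relation to Earlier Techniques.** Our blocks use Vandermonde-type shifts as in [10], and their analysis resembles the geometric inversion of the Mojette transform [13]. Fu, Yang and Xiao [14] avoid reading surplus symbols of a zigzag code by choosing windows that depend on which packets are used. Our windows must be fixed in advance. Stagewise decoding with one outer code per stage comes from generalized concatenation [15] and polar codes [16]. The schedule uses the classical averaging argument for good lattice points [17].

### 1.3 Main Theoretical Result

**Theorem 1.** *Fix $p\ge2$. For all sufficiently large $m$ there are $p$ lists of sums of rows such that peeling recovers the product from any prefixes of these lists whose total length is at least $m+t$, where*
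$$t=O(m^{5/11}\log^{p+1}m).$$
*Decoding takes $O(m^{12/11})$ additions and subtractions.*

This is the case $K=\lfloor m^{1/11}\rfloor$ of Theorem 2, which trades overhead against decoding cost.

### 1.4 Organization

Section 2 defines the model and Section 3 constructs the code. Section 4 states its overhead and latency guarantees, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 System Model

The master wants $\mathbf b=\mathbf A\mathbf x$, whose $m$ entries we call *symbols*. An *ordered code* gives each of $p$ workers a list of subsets of $\{1,\dots,m\}$, called *rows*. For a row $S$, the worker stores the sum of the corresponding rows of $\mathbf A$ and returns $\sum_{j\in S}b_j$. The *weight* of the row is $|S|$. Workers follow their lists in order, so the master always holds a prefix of each list. Arithmetic is exact.

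The *peeling decoder* repeatedly finds a received row with exactly one unknown symbol and recovers that symbol by subtraction. Its cost is linear in the total weight of the received rows. A set of known symbols is *closed* if no such row exists. To *delete* a symbol means to remove it from all rows, or equivalently to treat it as a known zero.

Logarithms are natural. Unless stated otherwise, implied constants and the meaning of "large $m$" depend only on $p$.

### 2.2 Performance Criteria

**Definition 1 (Overhead).** An ordered code with lists of length $m+t$ has *overhead at most $t$* if peeling recovers $\mathbf b$ from every choice of prefixes of total length at least $m+t$.

If storage is limited, the lists can be truncated. The guarantee still applies to the prefixes that remain.

**Definition 2 (Latency).** The latency $T$ is the first time at which the returned results suffice for peeling.

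### 2.3 Benchmarks for Comparison

**Ideal Load Balancing.** If uncoded rows are assigned dynamically, the job ends at the time $T_{\rm ideal}$ of the $m$-th completed task.

**LT Coding.** We use the following result both as a benchmark and as a component. We need it only when $1/\delta$ is polynomial in $w$.

**Lemma 1 (Luby [2, Theorems 12, 13 and 17]).** *Given $w$ symbols and a failure probability $\delta$, draw rows independently from the Robust Soliton distribution. With probability at least $1-\delta$, peeling recovers all symbols from $w+O(\sqrt w\log^2(w/\delta))$ rows. Each row has expected weight $O(\log(w/\delta))$.*

## 3 Proposed Ordered Coding Strategy

Fix an integer $K$ with $\log^2m\le K\le m^{1/11}$, and put
$$H=\sqrt{m/K},\qquad n_0=2pK,\qquad \Lambda=n_0^2 .$$
Note that $K^5\le H$. Choose a prime $M\in[H,2H]$, which will be the number of blocks. The packet length $\ell\in[H/3,2H]$ is fixed in Appendix D. For large $m$ we have $\ell\ge2\Lambda$. We write $\binom d2=d(d-1)/2$ for every integer $d$, including negative ones.

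### 3.1 Zigzag Blocks

A block has parameters $n\le n_0$ and $\gamma\in\{1,2\}$. Its symbols form $n$ *streams*, where stream $j$ is $b_{j,0},\dots,b_{j,\ell-1}$. Its rows form $n$ *packets*, where packet $s$ consists of
$$y_{s,u}=\sum_{j=1}^n b_{j,\;u-\gamma\binom{s-j}2},\qquad 0\le u<\ell .$$
Terms with a negative second index are omitted.

Suppose packets $s_1<\dots<s_N$ are received and the other $D=n-N$ packets $a_1>\dots>a_D$ are absent. Let $d_j=s_j-j$ be the number of absent packets below $s_j$. Let $h_i$ be the number of received packets above $a_i$. Define
$$z_j=\ell-\gamma\binom{d_j}2\quad(1\le j\le N),\qquad z_{n+1-r}=\gamma\sum_{i<r}h_i\quad(1\le r\le D).\tag{1}$$
Thus $z_j\in[\ell-\Lambda,\ell]$ for $j\le N$, and $z_j\in[0,\Lambda]$ for $j>N$.

**Lemma 2 (Blocks Waste No Rows).**

*(a) $\sum_jz_j=N\ell$.*

*(b) A closed set that contains streams $j+1,\dots,n$ also contains the first $z_j$ symbols of stream $j$.*

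We can therefore decode the streams from $n$ down to $1$, obtaining the first $z_j$ symbols of stream $j$ from the block and the rest from elsewhere. By (a), the block supplies exactly one symbol per received row.

### 3.2 Distributing the Packets

Let $\langle y\rangle\in\{0,\dots,M-1\}$ denote the residue of $y$ modulo $M$. Take $g_1,\dots,g_p\in\mathbb Z_M$ with sum zero. For $c\in\mathbb Z_M$ and $V\in\mathbb Z^p$ with $\sum_iV_i\equiv0\pmod M$, put
$$f_c(V)=\frac1M\sum_{i=1}^p\langle g_ic-V_i\rangle\in\{0,\dots,p-1\},\qquad e_c=f_c(0).$$

**Lemma 3 (Schedule).** *The $g_i$ can be chosen nonzero so that, for all such $V,V'$ and every real function $F$ on $\{0,\dots,p-1\}$,*
$$\Big|\sum_cF(f_c(V))-\sum_cF(f_c(V'))\Big|=O(\|F\|_\infty\log^pM).$$

Fix these $g_i$. Each worker's list is divided into $KM$ *slots*, numbered from $0$. Slot $v$ of worker $i$ carries one packet of the block $c$ satisfying $g_ic\equiv v\pmod M$. Every block thus owns $pK$ slots.

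Call $V\in\mathbb Z_{\ge0}^p$ *admissible* if $\sum_iV_i=KM$. It describes the event that the first $V_i$ slots of each worker $i$ are received. There are at most $m^p$ admissible vectors. Worker $i$ then delivers $(V_i+\langle g_ic-V_i\rangle-\langle g_ic\rangle)/M$ packets of block $c$.

We give block $c$ the size $n_c=n_0-e_c$ and put $D_0=n_0-K$. Its numbers of received and absent packets are
$$N=K-e_c+f_c(V),\qquad D=D_0-f_c(V).\tag{2}$$

Assign packets to the $pK$ slots of block $c$ by a uniformly random injection into $\{1,\dots,n_c\}$. Unassigned packets are always absent. Choose $\gamma_c\in\{1,2\}$ at random with
$$\mathbb E\gamma_c=\frac{n_0+1}{n_c+1}.\tag{3}$$
This choice separates the effects of $e_c$ and $f_c$ on the means in (1). All random choices are independent.

### 3.3 Decoding Classes

We now group the symbols that may need repair into *classes*, one for each decoding stage. Stream $j$ of block $c$ has *rank* $r=n_c+1-j$. There are three kinds of streams.

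- **Top streams** have $r\le D_0-p+1$, so $j>N$ always. We keep their first $\Lambda$ symbols and delete the others.
- **Middle streams** have $D_0-p+1<r\le D_0$.
- **Bottom streams** have $j\le K-e_c$, so $j\le N$ always. Only their last $\Lambda$ symbols can need repair.

For $r\le D_0$, class $r$ consists of the streams of rank $r$ in all blocks.

The number of bottom streams varies between blocks, so they need a different rule. For each $e\in\{0,\dots,p-1\}$, cut $[0,1)$ into consecutive intervals $I_{e,1},\dots,I_{e,K-e}$ with $|I_{e,j}|$ proportional to $j(j+1)$. The common refinement of these $p$ partitions has at most $pK$ cells, and each cell $J$ names a class. Bottom stream $j$ of block $c$ chooses a cell $J\subseteq I_{e_c,j}$ with probability $|J|/|I_{e_c,j}|$. Its last $\Lambda$ symbols join that class.

Order the classes as $1,\dots,D_0$, followed by the cells from right to left. The streams of each block then meet distinct classes, in decreasing order of $j$. We also add a *filler class* of $q_0\le M\ell$ symbols belonging to no block, which serves only to adjust the total size.

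There are $O(K)$ classes. Each has at most $Q$ symbols, where $Q=M\ell$ for the middle and filler classes and $Q=M\Lambda$ for the others. For a class $\mathcal C$, let $Z_{\mathcal C}(V)$ count its symbols $b_{j,u}$ with $u<z_j$ under $V$. For the filler class this count is zero.

### 3.4 Repair Rows

Consider a class with $q$ symbols, and let $Z_{\min}$ be the minimum of $Z_{\mathcal C}(V)$ over admissible $V$. Put
$$R=\lceil p(p+3)\log m\rceil,\qquad \Delta=C\sqrt Q\log^2m,$$
where $C$ is a large constant. For $\nu=1,\dots,R$, define
$$\lambda_\nu=\frac{q-(q-Z_{\min})(1-1/p)^{\nu-1}}p,\qquad 
w_\nu=\begin{cases}\lfloor\lambda_\nu-\Delta\rfloor&\text{if }\lambda_\nu\ge2\Delta,\\0&\text{otherwise.}\end{cases}$$

Round $\nu$ uses $w_\nu$ fresh symbols. These are ordinary entries of $\mathbf b$ that occur nowhere else. For each symbol $b$ of the class, the round has one row,
$$b+(\text{an independent LT row on the }w_\nu\text{ fresh symbols}).$$
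We take $\delta=m^{-p-2}$ in Lemma 1, and the LT part is empty if $w_\nu=0$. If $b$ is already known, this row helps decode the fresh symbols. Otherwise it reveals $b$ once they are decoded.

Each repair row is appended to an independent, uniformly random one of the $pKM$ slots. Under any admissible $V$, it is received with probability exactly $1/p$.

## 4 Performance Analysis

### 4.1 Overhead

**Lemma 4 (Every Stage Is Balanced).** *The injections, the $\gamma_c$ and the cell choices can be fixed so that*
$$\sum_{\mathcal C}\Big(\max_VZ_{\mathcal C}(V)-\min_VZ_{\mathcal C}(V)\Big)=O(H\log^pm),$$
*where $V$ ranges over the admissible vectors.*

**Lemma 5 (Repair).** *Fix a class, an admissible $V$, and a set of $Z_{\min}$ known symbols of the class. With probability $1-O(m^{-p-2}\log m)$ over the repair rows and their slots, peeling recovers the class and all its $w=\sum_\nu w_\nu$ fresh symbols. Moreover,*
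$$\big|Rq/p-(w+q-Z_{\min})\big|=O(\sqrt Q\log^3m).\tag{4}$$

Equation (4) compares the expected number of received repair rows with the number of symbols they recover. Together with Lemmas 2 and 4, it accounts for all the waste in the received slots.

**Theorem 2 (Overhead versus Decoding Cost).** *Fix $p\ge2$. For all large $m$ and every integer $K$ with $\log^2m\le K\le m^{1/11}$, there is an ordered code of total weight $O(Km)$ and overhead at most*
$$t=O\big(\sqrt{m/K}\,\log^{p+1}m\big).$$

| Strategy | Overhead | Peeling cost |
|---|---|---|
| LT [1, 2], with high probability | $O(\sqrt m\log^2m)$ | $O(m\log m)$ |
| Theorem 2, $K=\lceil\log^{2(a+p+1)}m\rceil$ | $O(\sqrt m/\log^am)$ | $m\log^{O(1)}m$ |
| Theorem 2, $K=\lfloor m^{1/11}\rfloor$ | $O(m^{5/11}\log^{p+1}m)$ | $O(m^{12/11})$ |

*Table 1. Guarantees for fixed $p$, fixed $a>0$ and large $m$.*

### 4.2 Latency

In the delay model of [1], worker $i$ returns its $k$-th result at time $X_i+k\tau$.

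**Corollary 1 (Ordered versus Ideal).** *The code of Theorem 2 satisfies the following.*

*(a) With full lists, $T\le T_{\rm ideal}+\tau t$ whenever at least one $X_i$ is finite.*

*(b) Fix $1<\alpha\le p$ and $0<\eta<\min(\alpha-1,1)/p$, and truncate each list to $\lfloor\alpha m/p\rfloor$ rows. If $m$ is large in terms of $p,\alpha,\eta$, and $\max_iX_i-\min_iX_i\le\eta\tau m$, then*
$$T\le T_{\rm ideal}+\tau\lceil t/p\rceil .$$
*For exponential delays of rate $\mu$, the condition on the delays fails with probability at most $p\exp(-\mu\eta\tau m)$.*

## 5 Concluding Remarks

When a fixed number of workers return results in order, plain sums and peeling can achieve overhead polynomially below $\sqrt m$. The result is asymptotic. We do not claim an improvement at the matrix sizes tested in [1], and we do not analyze rounding errors.

We also do not claim that $5/11$ is optimal. Some overhead is necessary for $p\ge4$, by the field-size argument of [6]. Peeling works over $\mathbb F_2$. With zero overhead, the next rows of the $p$ workers after $m-2$ results would have to be pairwise independent in a two-dimensional binary quotient space, which forces $p\le3$. Whether the least overhead grows with $m$ remains open.

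## Appendix A. Properties of Zigzag Blocks

**Proof of Lemma 2.** (a) Both $\sum_j\binom{d_j}2$ and $\sum_r\sum_{i<r}h_i$ count the triples $a<a'<s$ with $a,a'$ absent and $s$ received. They cancel when (1) is summed.

(b) Let $U\subseteq\{1,\dots,j\}$ be the set of streams that are not wholly known. For $k\in U$, let $\varphi_k$ be the least index of an unknown symbol in stream $k$. Suppose for contradiction that $j\in U$ and $\varphi_j<z_j$.

Put $\psi_k=\varphi_k/\gamma+\binom{k+1}2$. For each packet $s$, define
$$u_s=\min_{k\in U}\Big[\varphi_k+\gamma\binom{s-k}2\Big]=\gamma\binom s2+\gamma\min_{k\in U}(\psi_k-sk).$$
If $u_s<\ell$, the row $y_{s,u_s}$ has one unknown symbol for each minimizing $k$ and no others. Since the known set is closed,
$$s\text{ received and }u_s<\ell\quad\Longrightarrow\quad\text{the minimum is attained at least twice.}\tag{5}$$
The second formula for $u_s$ also shows that, if $s<s'$, every minimizer for $s$ is at most every minimizer for $s'$.

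*Case 1: $j\le N$.* Let $k_i$ be the least minimizer for $s_i$. We show that $u_{s_i}<\ell$ and $k_i<i$ for $i=j,j-1,\dots,1$.

For $i=j$ we have $u_{s_j}\le\varphi_j+\gamma\binom{d_j}2<\ell$, and (5) gives $k_j<j$.

Suppose the claim holds for some $i\ge2$. Then $k_i\le i-1\le s_{i-1}<s_i$. Since $\binom d2$ is nondecreasing on the nonnegative integers, evaluating at $k_i$ gives $u_{s_{i-1}}\le u_{s_i}<\ell$. By (5), $s_{i-1}$ has two minimizers, both at most $k_i$. Hence $k_{i-1}<k_i\le i-1$.

The induction ends with $k_1<1$, which is impossible.

*Case 2: $j=n+1-r>N$.* For every $s$ we have $u_s\le\varphi_j+\gamma\binom{s-j}2<2\Lambda\le\ell$. Let $\Psi$ be the lower convex envelope of the points $(k,\psi_k)$, $k\in U$. By (5), it has an edge of each slope $s_1,\dots,s_N$.

The unit increments of $\Psi$ are nondecreasing and include all these slopes. Writing $h=h_r\le N$, we get
$$\psi_j-\Psi(j-h)=\Psi(j)-\Psi(j-h)\ge\sum_{i=0}^{h-1}s_{N-i}.$$
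All the points lie on or above the convex function $k(k+1)/2$, so $\Psi(j-h)\ge\binom{j-h+1}2$. Therefore
$$\varphi_j/\gamma\ge\sum_{i=0}^{h-1}(s_{N-i}-j+i).$$

The packets in this sum are exactly the received packets above $a_r$. Each summand equals $r-1$ minus the number of absent packets above $s_{N-i}$. This is the number of packets among $a_1,\dots,a_{r-1}$ that lie below $s_{N-i}$. The sum is thus $h_1+\dots+h_{r-1}$, giving $\varphi_j\ge z_j$, a contradiction. ∎

**Lemma 6 (Moments).** *Let the received packets form a uniformly random $N$-subset, with $N,D=\Theta(K)$. For $j\le N$ and $r\le D$,*
$$\mathbb E\binom{d_j}2=\binom D2\frac{j(j+1)}{(N+1)(N+2)},\qquad \mathbb E\sum_{i<r}h_i=\binom r2\frac N{D+1}.$$
*Both random variables have variance $O(K^3)$.*

**Proof.** Arrange $N$ labeled received packets and $D$ labeled absent packets in uniformly random order. A given absent packet precedes the $j$-th received packet with probability $j/(N+1)$. Two given absent packets both do so with probability $j(j+1)/((N+1)(N+2))$. This proves the first formula and gives
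$$\operatorname{Var}d_j\le D+D^2\frac j{N+1}\Big(\frac{j+1}{N+2}-\frac j{N+1}\Big)\le D+\frac{D^2}{N+2}=O(K).$$
Reversing the order and exchanging the two roles gives $\mathbb Eh_i=iN/(D+1)$ and $\operatorname{Var}h_i=O(K)$. The second formula follows.

For the variance bounds, note that $\binom d2$ is $n$-Lipschitz on $[0,n]$, and that the standard deviation of a sum is at most the sum of the standard deviations. ∎

## Appendix B. Proof of Balance Results

**Proof of Lemma 3.** Expand $F$ in the characters $f\mapsto\exp(2\pi\mathrm i\,af/p)$, $0\le a<p$. The coefficients have modulus at most $\|F\|_\infty$, and the term $a=0$ contributes nothing to the difference.

For $a\ne0$, define $\chi(y)=\exp(2\pi\mathrm i\,a\langle y\rangle/(pM))$ on $\mathbb Z_M$. Its normalized Fourier coefficients are geometric sums, so
$$|\hat\chi(\xi)|\le\frac1{M|\sin(\pi(\xi-a/p)/M)|},\qquad\sum_\xi|\hat\chi(\xi)|=O(\log M).$$
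Fourier inversion gives
$$\sum_c\exp\Big(\frac{2\pi\mathrm i\,af_c(V)}p\Big)=\sum_c\prod_i\chi(g_ic-V_i)=M\sum_{\substack{\xi\in\mathbb Z_M^p\\ \xi\cdot g=0}}\exp\Big(-\frac{2\pi\mathrm i\,\xi\cdot V}M\Big)\prod_i\hat\chi(\xi_i).$$

Vectors $\xi$ with all coordinates equal satisfy $\xi\cdot V=0$, so their contribution does not depend on $V$. For every $V$, the other vectors contribute at most
$$M\sum_{\xi\text{ nonconstant},\ \xi\cdot g=0}\ \prod_i|\hat\chi(\xi_i)|\tag{6}$$
in modulus.

Choose $g$ uniformly subject to $\sum_ig_i=0$. Since $M$ is prime, each nonconstant $\xi$ satisfies $\xi\cdot g=0$ with probability $1/M$. The sum of (6) over $a$ therefore has expectation $O(\log^pM)$, and it is at most twice its expectation with probability at least $1/2$. Some $g_i$ vanishes with probability at most $p/M<1/2$. A suitable $g$ thus exists. ∎

**Proof of Lemma 4.** Fix an admissible reference vector $V^0$. We bound first the mean of $Z_{\mathcal C}(V)-Z_{\mathcal C}(V^0)$ and then its fluctuations.

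Consider a block with $e_c=e$ and $f_c(V)=f$. Its received packets form a uniformly random subset. By (2), $n=n_0-e$ depends only on $e$, and $D=D_0-f$ depends only on $f$. Also $N,D=\Theta(K)$. Write $\Gamma=n_0+1$ and $\zeta_r=\mathbb Ez_{n+1-r}$.

*Step 1: Means of top and middle streams.* We claim that, for $r\le D_0$,
$$\zeta_r=F_r(f)-\frac\Gamma{n+1}\binom r2+\varepsilon_r\tag{7}$$
for some function $F_r$. For top streams, $\varepsilon_r=0$ and $\|F_r\|_\infty=O(K^2)$. For middle streams, $\varepsilon_r=O(1)$ and $\|F_r\|_\infty=O(\ell)$.

Whether $r\le D$ depends only on $f$. If $r\le D$, then (3) and Lemma 6 give exactly
$$\zeta_r=\frac\Gamma{n+1}\binom r2\frac{n-D}{D+1}=\Gamma\binom r2\Big(\frac1{D+1}-\frac1{n+1}\Big),$$
which has the form (7).

Otherwise the stream is a middle stream. Put $\sigma=r-D\in[1,p-1]$, so that its index is $N+1-\sigma$. Then
$$\zeta_r+\frac\Gamma{n+1}\binom r2=\ell+\frac\Gamma{n+1}\Big[\binom r2-\binom D2\Big(1-\frac\sigma{N+1}\Big)\Big(1-\frac\sigma{N+2}\Big)\Big].$$
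Since $N=K+O(1)$, the bracket equals
$$\binom r2-\binom D2\Big(1-\frac{2\sigma}K\Big)+O(1).$$
For fixed $r$, the main term depends only on $f$, and it is $O(K)$. As $\Gamma/(n+1)=1+O(1/K)$, this proves (7).

*Step 2: Means of bottom streams.* Let $W(e,f)=\sum_{j\le K-e}\mathbb E(\ell-z_j)$. By Lemma 2(a) and (2),
$$W(e,f)=-f\ell+\sum_{r\le D_0}\zeta_r .$$
There are only $p-1$ middle streams, so (7) yields
$$W(e,f)=F(f)+G(e)+O(1),\qquad\|F\|_\infty=O(\ell+K^3)=O(H)\tag{8}$$
for suitable functions $F$ and $G$.

By Lemma 6, $\mathbb E(\ell-z_j)$ is proportional to $j(j+1)$, so it equals $|I_{e,j}|\,W(e,f)$. The expected number of symbols of class $J$ that are not counted by $Z_J(V)$ is therefore
$$|J|\sum_cW(e_c,f_c(V)).\tag{9}$$

*Step 3: Summing over blocks.* The numbers $e_c$ and the class sizes do not depend on $V$, so terms involving only these cancel in the difference. By Lemma 3 and (7)–(9), $|\mathbb E[Z_{\mathcal C}(V)-Z_{\mathcal C}(V^0)]|$ is, uniformly in $V$,

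- $O(K^2\log^pm)$ for a top class;
- $O(\ell\log^pm+M)$ for a middle class;
- $O(|J|(H\log^pm+M))$ for a bottom class $J$.

These bounds sum to $O(H\log^pm)$.

*Step 4: Fluctuations.* The difference $Z_{\mathcal C}(V)-Z_{\mathcal C}(V^0)$ is a sum of $M$ independent terms, one per block. Each term is zero or has the form $z_j(V)-z_j(V^0)$, and it lies in a fixed interval of length $2\Lambda$.

For a top or bottom class, condition on $\gamma_c$ and the cell choices. By Lemma 6, $z_j(V)$ and $z_j(V^0)$ have conditional variance $O(K^3)$. Their conditional means differ by $O(K)$, because they are $O(K^2)$ and changing $N,D$ by $O(1)$ multiplies them by $1+O(1/K)$. Each term thus has second moment $O(K^3)$. Bernstein's inequality bounds the deviation of the sum from its mean by
$$O\big(\sqrt{MK^3\log m}+\Lambda\log m\big),$$
except with probability $m^{-p-1}$.

For a middle class, Hoeffding's inequality gives $O(\Lambda\sqrt{M\log m})$ with the same failure probability.

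With positive probability these bounds hold simultaneously for all admissible $V$ and all $O(K)$ classes. Since $K^5\le H$, their sum over the classes is
$$O\big(K^{5/2}\sqrt{M\log m}+K^3\log m\big)=O(H\log m).$$
Together with Step 3, this proves the lemma. ∎

## Appendix C. Proof of the Repair Result

**Proof of Lemma 5.** Let $\mathcal K_0$ be the given known set. Let $\mathcal K_\nu$ consist of $\mathcal K_{\nu-1}$ and all class symbols whose round-$\nu$ row is received. Let $Y_\nu$ count the symbols of $\mathcal K_{\nu-1}$ whose round-$\nu$ row is received.

The variable $Y_\nu$ is a sum of $q\le Q$ independent indicators and has mean $\lambda_\nu$. If $w_\nu>0$, Hoeffding's inequality gives $Y_\nu\ge w_\nu+\Delta/2$, except with probability $m^{-p-2}$.

Which rows are counted by $Y_\nu$ depends only on the slots, so it is independent of their LT parts. Once $\mathcal K_{\nu-1}$ is known, these rows act as independent LT rows on the fresh symbols. A nonzero $w_\nu$ satisfies $m^{1/6}\le w_\nu\le Q\le m$. For large $C$, Lemma 1 therefore recovers the fresh symbols, except with probability $m^{-p-2}$. Every received row of the round then reveals its class symbol, so $\mathcal K_\nu$ becomes known. If $w_\nu=0$, this last step is immediate.

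Finally, $\mathcal K_R$ misses some class symbol with probability at most $q(1-1/p)^R\le m^{-p-2}$. A union bound over the rounds proves the first claim.

For (4), note that $0\le\lambda_\nu-w_\nu\le2\Delta$ and
$$\sum_{\nu=1}^R\lambda_\nu=\frac{Rq}p-(q-Z_{\min})\big(1-(1-1/p)^R\big)=\frac{Rq}p-(q-Z_{\min})+o(1).$$
The total error is $O(R\Delta)=O(\sqrt Q\log^3m)$. ∎

## Appendix D. Proof of Overhead and Latency Results

**Proof of Theorem 2.** For now take any $\ell\in[H/3,2H]$ and $q_0\le M\ell$, and fix the blocks as in Lemma 4.

*Step 1: Counting rows and symbols.* The classes contain
$$q_{\rm tot}=(p-1)M\ell+\Lambda\Big(M(D_0-p+1)+\sum_c(K-e_c)\Big)+q_0=O(H^2)$$
symbols in total. For every admissible $V$, the expected number of received rows is
$$\rho=KM\ell+Rq_{\rm tot}/p .$$

Let $m_0$ count the bottom-stream symbols that belong to no class. The code has $m^*=m_0+\sum_{\mathcal C}(q+w)$ symbols. Lemma 2(a) gives $KM\ell=m_0+\sum_{\mathcal C}Z_{\mathcal C}(V)$, so
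$$\rho-m^*=\sum_{\mathcal C}\big(Z_{\mathcal C}(V)-Z_{\min}\big)+\sum_{\mathcal C}\big(Rq/p-(w+q-Z_{\min})\big).$$
We have $\sum_{\mathcal C}\sqrt Q=O(\sqrt{M\ell}+K^2\sqrt M)=O(H)$. Lemma 4 and (4) therefore give
$$|\rho-m^*|\le t_0:=C_0H\log^{p+1}m,$$
where $C_0$ does not depend on $\ell$ or $q_0$.

*Step 2: Fixing the size.* Choose the largest integer $\ell$ for which the formula for $\rho$, with $q_0=0$, gives at most $m$. Since $R=o(K)$ and $RMK^3=o(m)$, we get $\ell=(1+o(1))m/(KM)$, which lies in $[H/3,2H]$. The shortfall $m-\rho$ is $O(KM)$.

Next choose the least $q_0$ for which $\rho\ge m+t_0$. Then $q_0=O(KM+t_0)\le M\ell$, and
$$m^*\ge m,\qquad\rho\le m+t_0+R .$$

*Step 3: Fixing the repair rows.* For each admissible $V$ and each class, select $Z_{\min}$ of the symbols counted by $Z_{\mathcal C}(V)$. Now draw the repair rows and their slots. There are $O(H^2\log m)$ such rows. By Lemma 5, Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$.

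1. Repair succeeds from the selected symbols, for every class and every admissible $V$.
2. Every admissible $V$ delivers at most $\rho+O(H\log m)$ rows.
3. Every slot contains $O(H\log m)$ rows.

By Markov's inequality, the repair rows have total weight $O(H^2\log^2m)=O(m)$ with probability at least $1/2$. Fix an outcome with all these properties. The assigned packets contain $O(m)$ rows of weight at most $n_0$, so the total weight is $O(Km)$.

*Step 4: Decoding an admissible vector.* Run peeling until the known set is closed. We show, by induction along the order of the classes, that every stream meeting a class is wholly known.

Suppose stream $j$ of some block meets $\mathcal C$. The higher streams of that block meet earlier classes, so they are known. By Lemma 2(b), so are the first $z_j$ symbols of stream $j$. For a bottom stream these include all its symbols outside $\mathcal C$. In particular, the selected symbols of $\mathcal C$ are known. Property 1 then gives the rest of $\mathcal C$ and its fresh symbols, which completes the induction.

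Property 1 also covers the filler class. Hence all $m^*$ symbols are recovered.

*Step 5: Arbitrary prefixes.* Suppose worker $i$ has completed $V_i'$ slots. If $\sum_iV_i'\ge KM$, some admissible $V$ satisfies $V\le V'$, and decoding succeeds.

Otherwise some admissible $V$ satisfies $V\ge V'$. Properties 2 and 3 then bound the number of returned rows, including those in unfinished slots, by
$$\rho+O(H\log m)\le m+O(H\log^{p+1}m).$$
Choose $t$ so that $m+t$ just exceeds this bound. Any prefixes of total length at least $m+t$ then decode. Delete $m^*-m$ symbols, and pad each list to length $m+t$ with rows of weight one. Neither operation hinders peeling. ∎

**Proof of Corollary 1.** (a) By time $T_{\rm ideal}$, at least $m$ results have arrived. In the next $\tau t$ time units, the fastest worker either returns $t$ more results or finishes its list of $m+t$ rows. Either event suffices.

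(b) Shift time so that $\min_iX_i=0$. Then
$$\max_iX_i\le\tau m/p\le T_{\rm ideal}\le\eta\tau m+\tau\lceil m/p\rceil .$$
All workers have thus started by $T_{\rm ideal}$. With unlimited lists, they would return at least $m+t$ results by time $T_{\rm ideal}+\tau\lceil t/p\rceil$. By then no worker has finished more than $\eta m+\lceil m/p\rceil+\lceil t/p\rceil$ rows. This is at most $\lfloor\alpha m/p\rfloor$ for large $m$, so truncation has no effect.

For exponential delays, the condition can fail only if one of the original $X_i$ exceeds $\eta\tau m$. A union bound gives the stated probability. ∎
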